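# Persistent loss of the third order of the midpoint method under a Lipschitz first derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ezquerro, Hernández and Salanova showed that, under a Kantorovich-type condition, the Midpoint method converges at least R-quadratically when the first derivative is only Lipschitz. We ask whether perturbing the starting point or the right-hand side restores a higher order. On the real line it does: in any interval of right-hand sides for which the method converges from a fixed starting point to a branch of simple solutions, a dense subset gives R-cubic convergence (finite termination included). In every real Banach space of dimension at least two, we construct an operator for which the order is exactly two for every right-hand side and every initial error in a fixed open set. In $\ell_2$, we construct one for which every nonconstant orbit has order exactly two, and we show that a square Dini condition decides which lower bounds can hold at every step.

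*AMS classification:* 65J15; 65H10

*Keywords:* Midpoint method; Nonlinear equations in Banach spaces; R-order of convergence; Lower bounds

## 1. Introduction

This note concerns the true order of the Midpoint method for operators of low smoothness. Let $F$ map an open convex subset $\Omega$ of a real Banach space $X$ into a Banach space $Y$. For the equation $F(x)=b$, the method is

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}(F(x_n)-b),\\
z_n&=\tfrac12(x_n+y_n),\\
x_{n+1}&=x_n-F'(z_n)^{-1}(F(x_n)-b).
\end{aligned}\tag{1}
$$

Chen and Argyros [4] obtained order three when $F''$ is bounded and Lipschitz, and the later analyses [2, 6] also use $F''$. Ezquerro, Hernández and Salanova [5] assumed only

$$\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad x,y\in\Omega. \tag{2}$$

Their theorem is as follows. Suppose that $\|F'(x_0)^{-1}\|\le\beta$, $\|y_0-x_0\|\le\eta$, $0<a_0=K\beta\eta<0.3101\ldots$, and that $\Omega$ contains the closed ball of radius $\eta/a_0$ about $x_0$. Then (1) converges to a solution $\xi$, and $\|x_n-\xi\|\le C\gamma^{2^n}$ with $\gamma<1$.

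One expects the exponent two to be attained by an operator fitted to a single orbit. Worst-case examples of that kind are known for Newton's method [10] and for quadrature rules [11]. They leave open whether a small change of $x_0$ or $b$ restores the higher order. We know of no earlier work on this question, and we show that the answer depends on the dimension.

We call the convergence *R-cubic* if $\|x_n-\xi\|\le\gamma^{3^n}$ for some $\gamma\in(0,1)$ and all large $n$. This includes finite termination. We call it *exactly R-quadratic* if $\|x_n-\xi\|^{1/2^n}$ has a limit in $(0,1)$. In the latter case, (1) saves at most a bounded number of steps over a quadratically convergent Newton iteration, however small the tolerance.

* On the real line, under (2), convergence to simple solutions cannot be exactly R-quadratic on an open set of pairs $(x_0,\xi)$ (Theorem 2.2).
* In every dimension at least two it can, even with $F\in C^2$ and $a_0$ arbitrarily small (Theorem 3.1).
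* In $\ell_2$, it can be exactly R-quadratic for all pairs with $x_0\ne\xi$ (Corollary 4.2). Theorem 4.1 gives the precise limit on how slow all steps can be.

We borrow several techniques. The random walk in Section 2 comes from the theory of restricted mean values [12]. Section 3 uses successive corrugations in the manner of Nash and Kuiper [7, 8]. Section 4 uses the helices of von Neumann and Schoenberg [9], summed over scales as in Assouad [3], and the square function of [1].

Throughout, we write $b=F(\xi)$, and $x^+$ denotes the result of one step of (1) from $x$.

## 2. A convergence theorem on the real line

We begin with an estimate valid in any Banach space. Define the defect of the midpoint rule by

$$
\begin{aligned}
D_F(\xi,h)&=F'(\xi+h/2)h-F(\xi+h)+F(\xi)\\
&=\int_0^1[F'(\xi+h/2)-F'(\xi+\tau h)]h\,d\tau .
\end{aligned}\tag{3}
$$

Assume (2), so that $\|D_F(\xi,h)\|\le K\|h\|^2/4$. Let $x=\xi+h$ and $\|F'(x)^{-1}\|\le B$. The intermediate points of the step satisfy $\|y-\xi\|\le BK\|h\|^2/2$ and $z-(\xi+h/2)=(y-\xi)/2$. Since $F'(z)(x^+-\xi)=F'(z)h-F(x)+F(\xi)$, we get

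$$\|F'(z)(x^+-\xi)-D_F(\xi,h)\|\le\tfrac14BK^2\|h\|^3. \tag{4}$$

On the real line, a defect that keeps one sign must be of third order on average. The next lemma proves this for a variable step.

**Lemma 2.1.** *Let $g:[-3\ell,3\ell]\to\mathbb R$ be $K$-Lipschitz and let $r:[-2\ell,2\ell]\to(0,\ell]$ be $\frac12$-Lipschitz. Put*

$$Pu(m)=\frac1{2r(m)}\int_{m-r(m)}^{m+r(m)}u(t)\,dt,\qquad \Lambda=\frac{Pg-g}{r^2}.$$

*Let $A\ge0$. If $\Lambda\ge-A$ on all of $[-2\ell,2\ell]$, or $\Lambda\le A$ on all of it, then*

$$\int_{-\ell/2}^{\ell/2}|\Lambda(m)|\,dm\le12K+217A\ell .$$

**Proof.** Suppose first that $\Lambda\ge0$. Let $m_0=0$ and $m_{j+1}=m_j+r(m_j)\zeta_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. Stop at the first index $\tau$ with $|m_\tau|\ge2\ell$; then $|m_\tau|\le3\ell$. Since $\min r>0$, a fixed number of consecutive steps with $\zeta_j\ge1/2$ forces the walk to stop. Hence $\mathbb E\tau<\infty$.

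Let $\nu(E)$ be the expected number of indices $j<\tau$ with $m_j\in E$. For every bounded Borel function $u$, telescoping gives

$$\int(Pu-u)\,d\nu=\mathbb E\,u(m_\tau)-u(0). \tag{5}$$

We apply (5) three times.

First take $u(m)=|m-p|$ with $|p|\le\ell/2$. The right side is at least $2\ell-2|p|\ge\ell$. The integrand is at most $r(m)/2$ and vanishes outside $E_p=\{m:|m-p|<r(m)\}$. Thus $\int_{E_p}r\,d\nu\ge2\ell$. The Lipschitz condition on $r$ gives $r(m)\le2r(p)$ on $E_p$, so

$$k(p):=\int_{E_p}\frac{d\nu(m)}{2r(m)}\ge\frac{\ell}{4r(p)^2}.$$

Next take $u=1_E$ with $E\subset[-\ell/2,\ell/2]$. Then $\nu(E)\ge\int P1_E\,d\nu=\int_Ek(p)\,dp$.

Finally take $u=g$. Since $\Lambda\ge0$,

$$\frac\ell4\int_{-\ell/2}^{\ell/2}\Lambda\,dp\le\int r^2\Lambda\,d\nu\le3K\ell,$$

so $\int_{-\ell/2}^{\ell/2}\Lambda\le12K$.

If $\Lambda\ge-A$, apply this to $g(m)+3Am^2$. This replaces $\Lambda$ by $\Lambda+A$ and $K$ by $K+18A\ell$, and the claim follows from $|\Lambda|\le(\Lambda+A)+A$. If $\Lambda\le A$, first replace $g$ by $-g$. □

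**Theorem 2.2.** *Let $\Omega\subset\mathbb R$, let $F:\Omega\to\mathbb R$ satisfy (2), and fix $x_0\in\Omega$. Let $J\subset\Omega$ be an open interval on which $F'\ne0$. Suppose that, for every $\xi\in J$, method (1) with $b=F(\xi)$ is well defined and converges to $\xi$. Let $T$ be the set of $\xi\in J$ that are reached in finitely many steps.*

*Then the convergence is R-cubic for almost every $\xi\in J\setminus\overline T$. In particular, it is R-cubic for a dense set of $\xi\in J$.*

**Proof.** The errors $h_n(\xi)=x_n-\xi$ are locally Lipschitz functions on $J$. Fix a point of $J\setminus\overline T$ and translate it to $0$. For $(\xi,h)$ near $(0,0)$ and $x=\xi+h$, we have

$$z=x-\frac{hM}{2F'(x)},\qquad x^+-\xi=h\Big(1-\frac{M}{F'(z)}\Big),\qquad M=\int_0^1F'(\xi+\tau h)\,d\tau .$$

The factor in parentheses is Lipschitz in $(\xi,h)$ and vanishes at $h=0$.

Let $I=[-3\ell,3\ell]\subset J\setminus\overline T$ be small. Let $\rho_n=\max_I|h_n|$, and let $L_n$ be the Lipschitz constant of $h_n$ on $I$. Once $\rho_n$ is small, the preceding formulas give

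$$\rho_{n+1}\le C\rho_n^2,\qquad L_{n+1}\le C\rho_n(1+L_n).$$

Since $h_n(0)\to0$, we can make one $\rho_n$ as small as required by choosing first $n$ and then $\ell$. Hence $\rho_n\to0$ quadratically, and $L_n\to0$.

For large $n$, the map $m(\xi)=\xi+h_n(\xi)/2$ has difference quotients in $[3/4,5/4]$, and $m(I)\supset[-2\ell,2\ell]$. Since $I\cap T=\emptyset$, the formula $r(m(\xi))=|h_n(\xi)|/2$ defines a function $r$ as in Lemma 2.1. With $g=F'$ we have $D_F(\xi,h_n)=-\frac14h_n^3\Lambda(m(\xi))$. Therefore (4) gives

$$\left|\frac{4F'(z_n)h_{n+1}}{h_n^3}+\Lambda(m(\xi))\right|\le A:=BK^2,$$

where $B$ is independent of $n$.

The quotient on the left is continuous and never zero on $I$, so it has constant sign. Lemma 2.1 therefore applies. After a change of variable it yields

$$\int_{-\ell/4}^{\ell/4}\frac{|h_{n+1}(\xi)|}{|h_n(\xi)|^3}\,d\xi\le C' \tag{6}$$

for all large $n$, with $C'$ independent of $n$.

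By (6), the series $\sum n^{-2}|h_{n+1}|/|h_n|^3$ converges for almost every $\xi\in[-\ell/4,\ell/4]$. For such $\xi$ we eventually have $|h_{n+1}|\le n^2|h_n|^3$. The numbers $v_n=2n|h_n|$ tend to zero and eventually satisfy $v_{n+1}\le v_n^3$. This proves R-cubic convergence almost everywhere near the chosen point, and hence in $J\setminus\overline T$.

Density follows because every open subinterval of $J$ either meets $T$ or is disjoint from $\overline T$. □

## 3. An example in the plane

Theorem 2.2 uses the fact that a real error cannot change sign without vanishing. In the plane, the error can change direction while staying away from zero. We exploit this with corrugations on a sequence of scales, each of which sends the error to the scale of the next.

### The profile

Choose smooth $1$-periodic functions $\phi$ and $p$ whose derivatives change sign under translation by $1/2$. Require that $\phi'=1$ on $[1/8,3/8]$, and that the restriction of $p'$ to $[0,1/2]$ be supported in $[1/8,3/8]$ and have integral $1/2$. Then $\int_0^1\phi'p'=1$, so there is a smooth $1$-periodic function $q$ with $q'=1-\phi'p'$. Thus

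$$q'+\phi'p'=1,\qquad q''+\phi'p''=-\phi''p'=0. \tag{7}$$

In the notation (3), put

$$S(a,t)=D_q(a,t)+\phi'(a)D_p(a,t).$$

Every smooth $1$-periodic function $u$ satisfies $D_u(a,2)=2u'(a)$ and $\partial_tD_u(a,2)=u''(a)$. By (7), $S(a,2)=2$ and $\partial_tS(a,2)=0$ for every $a$. Since $S$ is smooth and periodic in $a$, we can fix $\delta\in(0,1)$ such that

$$|S(a,t)-2|\le\delta/2\qquad(a\in\mathbb R,\ |t-2|\le\delta). \tag{8}$$

Let

$$L=1+\max_{a\in\mathbb R,\ |t-2|\le1}|D_p(a,t)|,\qquad Q=(2-\delta,2+\delta)\times(-L,L).$$

### The scales and coordinates

Let $r_n=\exp(n^2-2^n)$, and put

$$\kappa_n=\frac{r_{n+1}}{r_n^2}=e^{-n^2+2n+1},\qquad \varepsilon_n=\frac{r_n^3}{r_{n-1}r_{n+1}}=e^{-2^{n-1}+n^2-2}. \tag{9}$$

We use only indices $n\ge N$, where $N\ge6$ will be large. Then $r_n\le r_n/r_{n-1}\le\varepsilon_n$.

We write $O^*(t)$ for a quantity of norm at most $C^nt$, where $C$ depends only on $\phi,p,q$. In particular, $C$ is independent of $n$, $N$ and the points involved. By (9), for every fixed $C$,

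$$\sum_{n\ge N}C^n(\kappa_n+\varepsilon_n)\to0\qquad(N\to\infty). \tag{10}$$

Define diffeomorphisms of $\mathbb R^2$ by

$$\Psi_N=\mathrm{id},\qquad\Psi_{n+1}=\Sigma_n\circ\Psi_n,\qquad\Sigma_n(u,v)=\big(v+r_n\phi(u/r_n),\,u\big).$$

Let $\psi_n$ be the first component of $\Psi_n$, and let $V_n(x)=\Psi_n'(x)^{-1}$.

For $1\le j\le4$ we have $\|\Sigma_n^{(j)}\|\le Cr_n^{1-j}$. Since $r_n\le r_{n-1}$, the chain rule gives by induction $\|\Psi_n^{(j)}\|\le C_1^{j(n-N)}r_{n-1}^{1-j}$, with a fixed $C_1$. Also $\det\Psi_n'=\pm1$, so the entries of $V_n$ are those of $\Psi_n'$ up to order and sign. Consequently,

$$\Psi_n^{(j+1)}=O^*(r_{n-1}^{-j}),\qquad V_n^{(j)}=O^*(r_{n-1}^{-j})\qquad(0\le j\le3). \tag{11}$$

### The operator

With $w=(p,q)^{\mathsf T}$, define

$$g_n(x)=r_{n+1}V_n(x)\,w\big(\psi_n(x)/r_n\big),\qquad F_N=\mathrm{id},\qquad F_{n+1}=F_n\circ(\mathrm{id}+g_n).$$

By (11), $g_n^{(j)}=O^*(r_{n+1}r_n^{-j})$ for $0\le j\le3$. For large $N$, the following bounds hold on $\mathbb R^2$ for all $n\ge N$:

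[I$_n$] $\|F_n'-I\|\le1/2$,

[II$_n$] $\|F_n''\|\le1$,

[III$_n$] $\|F_n'''\|\le1/r_{n-1}$.

They are clear for $n=N$. If they hold up to $n$, the chain rule gives

$$
\begin{aligned}
F_{n+1}-F_n&=O^*(r_{n+1}),\\
F_{n+1}'-F_n'&=F_n'g_n'+O^*(r_{n+1})=O^*(\kappa_nr_n),\\
F_{n+1}''-F_n''&=O^*\big(r_{n+1}/r_{n-1}+r_{n+1}/r_n+\kappa_n\big)=O^*(\kappa_n),\\
F_{n+1}'''&=O^*\big(1/r_{n-1}+\kappa_n/r_n\big)=O^*\big((\varepsilon_n+\kappa_n)/r_n\big).
\end{aligned}
$$

Summing the second and third lines from $N$ to $n$ and using (10) gives [I$_{n+1}$] and [II$_{n+1}$]. The last line gives [III$_{n+1}$].

The same estimates show that $F_n$ converges in $C^2$ to a map $F$ with $\|F'-I\|\le1/2$ and $\|F''\|\le1$. By the contraction principle, $F$ is a bijection of $\mathbb R^2$. Summing the first two lines over the remaining indices also gives

$$\|F-\mathrm{id}\|_\infty\le r_N^2,\qquad F'=F_n'+F_n'g_n'+O^*(r_{n+1})\quad(n\ge N). \tag{12}$$

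**Theorem 3.1.** *Let $X$ be a real Banach space of dimension at least two, and let $\alpha>0$. There exist a $C^2$ bijection $F:X\to X$ with $F''$ and $F'(\cdot)^{-1}$ bounded, a nonempty open set $U\subset X$ and $\gamma\in(0,1)$ with the following property. For every $\xi\in X$ and every $x_0\in\xi+U$, the equation $F(x)=F(\xi)$ satisfies the hypotheses of [5] with $a_0<\alpha$, and*

$$\lim_{k\to\infty}\|x_k-\xi\|^{1/2^k}=\gamma .$$

**Proof.** First let $X=\mathbb R^2$, with $F$ as above. We claim that, for large $N$, all $n\ge N$ and all $\xi$,

$$\Psi_n'(\xi)(x-\xi)\in r_nQ\quad\Longrightarrow\quad\Psi_{n+1}'(\xi)(x^+-\xi)\in r_{n+1}Q. \tag{13}$$

Assume the left side and put

$$h=x-\xi,\qquad a=\psi_n(\xi)/r_n,\qquad t=\psi_n'(\xi)h/r_n.$$

Then $h=O^*(r_n)$ and $|t-2|<\delta$.

On the segment $[\xi,x]$ we have $F_n'=F_n'(\xi)+O^*(r_n)$. Hence (12) becomes $F'=F_n'+F_n'(\xi)g_n'+O^*(r_{n+1})$ there. By [III$_n$] and the error bound for the midpoint rule,

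$$\|D_{F_n}(\xi,h)\|\le\frac{\|h\|^3}{24r_{n-1}}=O^*(\varepsilon_nr_{n+1}).$$

The integral in (3) now gives

$$D_F(\xi,h)=F_n'(\xi)D_{g_n}(\xi,h)+O^*(\varepsilon_nr_{n+1}). \tag{14}$$

For $0\le\tau\le1$, estimate (11) shows that each of

$$V_n'(\xi+\tau h)h,\quad V_n(\xi+\tau h)-V_n(\xi),\quad\frac{\psi_n'(\xi+\tau h)h}{r_n}-t,\quad\frac{\psi_n(\xi+\tau h)}{r_n}-a-\tau t$$

is $O^*(r_n/r_{n-1})$, and hence $O^*(\varepsilon_n)$. Differentiating the definition of $g_n$, we obtain

$$g_n'(\xi+\tau h)h=r_{n+1}\big[t\,V_n(\xi)w'(a+\tau t)+O^*(\varepsilon_n)\big].$$

By (3), it follows that

$$D_{g_n}(\xi,h)=r_{n+1}\big[V_n(\xi)D_w(a,t)+O^*(\varepsilon_n)\big]. \tag{15}$$

We apply (4) with $K=1$ and $B=2$. Its right side is $O^*(r_n^3)=O^*(\varepsilon_nr_{n+1})$. Moreover $z-\xi=O^*(r_n)$, so (12) gives $F'(z)^{-1}F_n'(\xi)=I+O^*(r_n)$. Together with (14) and (15), this yields

$$x^+-\xi=r_{n+1}\big[V_n(\xi)D_w(a,t)+O^*(\varepsilon_n)\big].$$

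The coordinates were chosen so that

$$\Psi_{n+1}'(\xi)V_n(\xi)=\begin{pmatrix}\phi'(a)&1\\1&0\end{pmatrix}.$$

Therefore

$$r_{n+1}^{-1}\Psi_{n+1}'(\xi)(x^+-\xi)=\big(S(a,t),\,D_p(a,t)\big)+O^*(\varepsilon_n).$$

By (10), we can choose $N$ so that the last term has norm less than $\delta/2$ for all $n\ge N$. Then (8) and the definition of $L$ prove (13).

Let $U=r_NQ$ and $x_0\in\xi+U$. By (13), $\Psi_n'(\xi)(x_k-\xi)\in r_nQ$ for $n=N+k$ and every $k\ge0$. The set $Q$ is bounded and bounded away from zero, so (11) gives

$$C^{-n}r_n\le\|x_k-\xi\|\le C^nr_n.$$

The required limit follows, with $\gamma=\exp(-2^N)$. The hypotheses of [5] hold with $\Omega=\mathbb R^2$, $K=1$, $\beta=2$ and $\eta=3\|x_0-\xi\|$. Thus $a_0=O(r_N)$, which is as small as required for large $N$.

For general $X$, write $X=\mathbb R^2\oplus Z$ with $Z$ closed. Use $F\oplus\mathrm{id}_Z$ and $U=r_NQ\times\{v\in Z:\|v\|<r_N\}$. The two components of (1) decouple, and the error in $Z$ vanishes after one step. The constants of norm equivalence do not depend on $N$, so again $a_0=O(r_N)$. □

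**Remark 3.2.** In the plane, if $\xi$ is restricted to a disc, the set of starting points can be made to contain the whole exterior of a larger disc. Let $\chi$ be smooth, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. Put $c=(2r_N,0)$ and

$$\widetilde F=\mathrm{id}+\chi\,(F-\mathrm{id}+c).$$

Then $\widetilde F-\mathrm{id}\to0$ in $C^2$ as $N\to\infty$. Let $N$ be large, $\|\xi\|<1$ and $\|x_0\|>8$. The first step for $\widetilde F$ has $y_0=b$ and $\|z_0\|>3$, so $x_1=b=F(\xi)+c$. By (12), $x_1\in\xi+U$. All later steps take place where $\widetilde F=F+c$. Hence all these orbits are exactly R-quadratic.

**Remark 3.3.** In the last assertion of Theorem 2.2, "a dense set of" cannot be replaced by "almost every". Repeat the construction on $\mathbb R$ with $\Psi_n=\mathrm{id}$ and $g_n(x)=r_{n+1}w_n(x/r_n)$. Take $w_n$ smooth and $1$-periodic, with $w_n'=1$ at distance at least $2^{-n}$ from $\mathbb Z$, and with $w_n^{(j)}=O^*(1)$ for $0\le j\le3$.

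For $x=\xi+r_nt$ with $|t-2|<2^{-n}$, the same estimates give

$$(x^+-\xi)/r_{n+1}=D_{w_n}(\xi/r_n,t)+O^*(\varepsilon_n).$$

If $\operatorname{dist}(\xi/r_n,\mathbb Z)\ge2^{1-n}$, the defect equals $t-(t-2)=2$. For large $N$, the remainder is smaller than $2^{-n-1}$, so the step can be repeated. The distance condition holds for all $n\ge N$ outside a subset of $[0,1]$ of measure $O(2^{-N})$. By Fubini's theorem, some $x_0$ gives exactly R-quadratic convergence for a set of $\xi$ of positive measure.

## 4. An example in Hilbert space

In $\ell_2$ there is room to give every scale its own orthogonal subspace. This removes the restriction on the starting point and leads to an exact criterion.

**Theorem 4.1.** *Let $\theta:(0,1]\to(0,\infty)$ be nondecreasing. The following are equivalent.*

(i) $\displaystyle\int_0^1\theta(t)^2\,\frac{dt}t<\infty$.

(ii) *There exist $c>0$ and $F:\ell_2\to\ell_2$ satisfying (2) and $\|F'-I\|\le1/5$ such that, whenever $0<\|x-\xi\|\le1$,*

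$$\|x^+-\xi\|\ge c\,\theta(\|x-\xi\|)\,\|x-\xi\|^2. \tag{16}$$

*If (i) holds, $F$ can be chosen so that, in addition, $0<\|x^+-\xi\|\le\frac12\|x-\xi\|$ for all $x\ne\xi$.*

**Proof.** Assume (i). By monotonicity, the numbers $\theta_k=\theta(2^{-k})$, $k\ge0$, are square summable. Rescaling $\theta$, we may assume $\sum\theta_k^2=1$.

Let $\zeta_1,\zeta_2,\ldots$ be independent standard Gaussian variables. Let $\mathcal H$ be the complex $L^2$ space of the $\sigma$-algebra they generate, regarded as a real separable Hilbert space. For $x\in\ell_2$ put

$$Wx=\sum_jx^{(j)}\zeta_j,\qquad\Phi(x)=e^{iWx}\in\mathcal H.$$

Since $\mathbb E(Wv)^4=3\|v\|^4$, the map $\Phi$ is Fréchet differentiable, with $\Phi'(x)v=i(Wv)\Phi(x)$. We have $\|\Phi'(x)v\|=\|v\|$, and $\Phi'$ is $\sqrt3$-Lipschitz. Identify $\bigoplus_{k\ge0}\mathcal H$ isometrically with $\ell_2$, and set

$$G(x)=\big(\theta_k4^{-k}\Phi(2^kx)\big)_{k\ge0},\qquad F=\mathrm{id}+\epsilon G,\qquad0<\epsilon\le1/5.$$

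Then $\|G'\|\le1$ and $G'$ is $\sqrt3$-Lipschitz.

Let $h=x-\xi$ and $t=\|h\|>0$. Direct calculation gives

$$D_\Phi(\xi,h)=i\,\Phi(\xi+h/2)\,\big(Wh-2\sin(Wh/2)\big).$$

Its norm is $\sigma(t)=\|t\zeta_1-2\sin(t\zeta_1/2)\|_{L^2}$, which depends neither on $\xi$ nor on the direction of $h$. The function $\sigma(t)/t^3$ is continuous and positive, with limit $\sqrt{15}/24$ at zero. Hence $\sigma(t)\ge c_0t^3$ on $(0,2]$ for some $c_0>0$.

Using first the component $k=0$, and then the component with $1/2<2^kt\le1$, we get

$$\|D_G(\xi,h)\|\ge c_0\theta_0t^3\quad(t\le2),\qquad\|D_G(\xi,h)\|\ge\tfrac12c_0\theta(t)t^2\quad(t\le1). \tag{17}$$

Take $\epsilon\le c_0\theta_0/3$. For $t\le2$, estimate (4) with $B=2$ and $K=\sqrt3\epsilon$ gives

$$\|F'(z)(x^+-\xi)\|\ge\epsilon\|D_G(\xi,h)\|-\tfrac32\epsilon^2t^3\ge\tfrac\epsilon2\|D_G(\xi,h)\|.$$

With (17), this proves (16), and it shows that $x^+\ne\xi$ for $t\le2$.

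For every $t$ we have

$$F'(z)(x^+-\xi)=\epsilon\,[G'(z)h-G(x)+G(\xi)].$$

The component $k=0$ of the bracket has norm at least $\theta_0(t-2)$, so $x^+\ne\xi$ also for $t>2$. The same identity gives $\|x^+-\xi\|\le2\epsilon t/(1-\epsilon)\le t/2$.

Conversely, assume (ii) and fix a unit vector $v$. Let $g:\mathbb R\to\ell_2$ be Lipschitz, compactly supported, and equal to $F'(mv)v$ for $m\in[-1,2]$. Let $A_tg(m)$ be its mean over $[m-t/2,m+t/2]$. For $m\in[0,1]$ and $0<t\le1$,

$$D_F\big((m-t/2)v,\,tv\big)=t\,\big(g(m)-A_tg(m)\big).$$

Thus (4) and (16) give

$$\theta(t)\le C\,\big(t^{-1}\|g(m)-A_tg(m)\|+t\big). \tag{18}$$

By Plancherel's theorem and a change of variable,

$$\int_0^\infty\!\!\int_{\mathbb R}\|g-A_tg\|^2\,dm\,\frac{dt}{t^3}=\int_0^\infty\Big(1-\frac{\sin(u/2)}{u/2}\Big)^2\frac{du}{u^3}\;\int_{\mathbb R}\omega^2\|\hat g(\omega)\|^2\,d\omega .$$

Both factors are finite, the second because $g$ is Lipschitz with compact support. Squaring (18) and integrating against $dm\,dt/t$ proves (i). □

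**Corollary 4.2.** *There is a bijection $F:\ell_2\to\ell_2$ satisfying (2) and $\|F'-I\|\le1/5$ for which (1) converges exactly R-quadratically for every right-hand side and every starting point other than the solution.*

**Proof.** Apply Theorem 4.1 with $\theta(t)=1/\log(e/t)$. The resulting $F$ is a bijection by the contraction principle. The errors $e_n=\|x_n-\xi\|$ are positive and tend to zero. By (4) and (16), for large $n$,

$$\frac{c\,e_n^2}{1+\log(1/e_n)}\le e_{n+1}\le Ce_n^2.$$

Thus $s_n=\log(1/e_n)$ satisfies $s_{n+1}=2s_n+O(\log s_n)$. It follows that $\log s_n=O(n)$, so $2^{-n}s_n$ has a finite limit. The limit is positive because $s_n\to\infty$ and $s_{n+1}-\log C\ge2(s_n-\log C)$. □

Theorem 2.2 rules out such an operator on $\mathbb R$. For $\mathbb R^d$ with $2\le d<\infty$, we have obtained exact order two for every right-hand side on an open set of starting points. We do not know whether it can hold there for all starting points.

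## References

[1] R. Alabern, J. Mateu, J. Verdera, A new characterization of Sobolev spaces on $\mathbb R^n$, Math. Ann. 354 (2012) 589–626.

[2] I.K. Argyros, S.K. Khattri, An improved semilocal convergence analysis for the midpoint method, J. Numer. Anal. Approx. Theory 45 (2016) 109–127.

[3] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, Bull. Soc. Math. France 111 (1983) 429–448.

[4] D. Chen, I.K. Argyros, The midpoint method for solving nonlinear operator equations in Banach space, Appl. Math. Lett. 5 (4) (1992) 7–9.

[5] J.A. Ezquerro, M.A. Hernández, M.A. Salanova, Remark on the convergence of the midpoint method under mild differentiability conditions, J. Comput. Appl. Math. 98 (1998) 305–309.

[6] J.A. Ezquerro, M.A. Hernández, M.A. Salanova, Recurrence relations for the midpoint method, Tamkang J. Math. 31 (2000) 33–41.

[7] N.H. Kuiper, On $C^1$-isometric imbeddings I, Indag. Math. 17 (1955) 545–556.

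[8] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383–396.

[9] J. von Neumann, I.J. Schoenberg, Fourier integrals and metric geometry, Trans. Amer. Math. Soc. 50 (1941) 226–251.

[10] A. Rubbens, N. Bousselmi, J.M. Hendrickx, F. Glineur, Performance estimation of second-order optimization methods on classes of univariate functions, arXiv:2506.22764.

[11] J. Tsang, $N$ derivatives are necessary for order $N+1$ convergence in quadrature: a converse result, arXiv:1401.7086.

[12] W.A. Veech, A zero-one law for a class of random walks and a converse to Gauss' mean value theorem, Ann. of Math. 97 (1973) 189–216.
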